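\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sk}{\mathcal{S}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\title{Accurate Sketches of the Regression Error:\\ Linear Size for Least Squares,\\ Nearly Quadratic for Every Other Convex Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to estimate the optimal error of regressing $\bv{b}\in\R^n$ on $\bv{A}\in\R^{n\times d}$ from sketches of $\bv{A}$ and $\bv{b}$ that share only a random seed. This number, rather than the vector of coefficients, is what dataset search requires. We prove a dichotomy over all convex losses $L\geq 0$ with $L(0)=0$. For the squared loss, a sketch of $\bv{A}$ with $O(d/\epsilon^2)$ real numbers gives relative error $\epsilon$ with constant probability. Earlier relative error sketches store $\Omega(d^2)$ numbers. When a polynomially small additive error is also allowed, our sketches use the optimal number of bits up to a constant factor. For every loss that is not a multiple of the squared loss, and every $\gamma>0$, there is a constant $\epsilon>0$ for which the sketch of $\bv{A}$ needs $\Omega(d^{2-\gamma})$ bits, or $\Omega(ds^{1-\gamma})$ bits with $s$ non-zeros per row and $s$ large enough. This holds even for additive error, and even if $\bv{b}$ is not compressed. It covers $\ell_p$ regression for $1\le p<\infty$, $p\neq 2$, as well as Huber and quantile regression.
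\end{abstract}

\section{Introduction}
A data lake stores many tables, and a user arrives with a target vector $\bv{b}$. Which tables predict $\bv{b}$ well? Daliri, Freire, Li, and Musco \cite{DFLM25} pose this as a sketching problem. Each table $\bv{A}\in\R^{n\times d}$ is compressed in advance to a sketch $\Sk(\bv{A})$. The query is later compressed to $\Sk(\bv{b})$ using the same random seed, but with no knowledge of $\bv{A}$. The two sketches should reveal, approximately, the error of the best linear fit.

Existing relative error methods find this error by keeping enough information to \emph{solve} the regression problem. For general matrices, solving takes $\Omega(d^2)$ bits. Indeed, if $\bv{A}=\left[\begin{smallmatrix}\bv{I}&\bv{0}\\ \bv{M}&\bv{I}\end{smallmatrix}\right]$ and $\bv{b}$ is a standard basis vector, then a relative error solution is exact and can reveal any column of $\bv{M}$. A search system, however, needs only one number per table. We ask when that number can be obtained more cheaply.

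The answer depends on the loss. We call $L:\R\to[0,\infty)$ a \emph{loss} if it is convex and $L(0)=0$. It is \emph{quadratic} if $L(z)=cz^2$ for some $c\geq0$. Define
\[
\cost_L(\bv{v})=\sum_i L(\bv{v}_i),\qquad \OPT_L(\bv{A},\bv{b})=\inf_{\bv{x}\in\R^d}\cost_L(\bv{A}\bv{x}-\bv{b}).
\]
We drop the subscript on $\OPT$ when $L(z)=z^2$. An estimate $W$ has \emph{relative error} $\epsilon$ if $|W-\OPT_L|\leq\epsilon\,\OPT_L$. It has \emph{additive error} $\epsilon$ if $|W-\OPT_L|\leq\epsilon\,\cost_L(-\bv{b})$. The second guarantee is weaker, since $\cost_L(-\bv{b})$ is the cost of $\bv{x}=\bv{0}$.

\subsection{Prior Work}
The standard approach applies one random matrix to both inputs \cite{Sar06,CW09}. For Gaussian matrices, the law of the sketched error is known exactly.

\begin{fact}[see \cite{AAR21,BP23}]\label{fact:gauss}
Let $\bPi$ have $h$ rows of independent standard Gaussian entries, where $h>\rho=\mathrm{rank}(\bv{A})$. Then $\OPT(\bPi\bv{A},\bPi\bv{b})$ is distributed as $\OPT(\bv{A},\bv{b})\cdot\chi^2_{h-\rho}$.
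\end{fact}

So $h=d+O(1/\epsilon^2)$ rows give relative error $\epsilon$, and $\bPi\bv{A}$ has $O(d^2+d/\epsilon^2)$ entries. We know of no smaller relative error sketch in the literature.

More is known for additive error. If $\bv{A}$ has $s$ non-zeros per row, the coordinated sampling method of \cite{DFLM25} stores $O(sd/\epsilon)$ numbers and returns a vector of cost at most $\OPT+\epsilon\|\bv{b}\|_2^2$. For the value alone, one can write $\|\bv{b}\|_2^2-\OPT$ as the inner product of $\bv{b}\bv{b}^T$ with the projection onto the column span of $\bv{A}$, as in nearest subspace search \cite{BHZ11}. A Johnson--Lindenstrauss sketch of these two matrices gives additive error $\epsilon$ with $O(d/\epsilon^2)$ numbers. Neither guarantee distinguishes a good fit from an excellent one.

For $L(z)=|z|^p$ with $1\le p<2$, stable sketches \cite{Ind06} evaluate the cost of any fixed $\bv{x}$ from $O(d/\epsilon^2)$ numbers. For $p=1$ they evaluate all $\bv{x}$ at once, and hence $\OPT_L$, from $\tilde O(d^2/\epsilon^2)$ numbers \cite{BIRW16}. Lower bounds for subspace sketches \cite{LWW20} concern evaluation at given points $\bv{x}$. They do not settle the cost of estimating a single minimum.

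\subsection{Our Results}
For least squares, the $d^2$ term can be removed, with no assumption on $\bv{A}$.

\begin{theorem}[Least Squares]\label{thm:ls}
Let $\epsilon,\delta,\eta\in(0,1/2]$ and $k=\lceil 32\ln(4/\delta)/\epsilon^2\rceil$. Algorithm~\ref{alg:sketch} computes a sketch of $\bv{A}$ with $dk$ real numbers and a sketch of $\bv{b}$ with $d+k$ real numbers. With probability at least $1-\delta$, Algorithm~\ref{alg:est} returns an estimate of $\OPT(\bv{A},\bv{b})$ with relative error $\epsilon$. If only $O(\log\frac{d}{\epsilon\delta\eta})$ bits are kept per number, along with the binary exponent of $\|\bv{b}\|_2$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:mixed}
|W-\OPT(\bv{A},\bv{b})|\leq\epsilon\,\OPT(\bv{A},\bv{b})+\eta\|\bv{b}\|_2^2.
\end{equation}
\end{theorem}

\begin{theorem}[Optimality]\label{thm:opt}
Let $0<\eta\leq\epsilon\leq1/10$, and let $n\geq Cd\epsilon^{-2}\log(2\epsilon/\eta)$ for a large enough absolute constant $C$. In any method that achieves \eqref{eq:mixed} with probability $2/3$, the sketch of $\bv{A}$ has $\Omega(d\epsilon^{-2}\log(2\epsilon/\eta))$ bits, even when $\bv{A}$ has at most one non-zero per row. If $\eta\leq(\epsilon/d)^2$, the sketch of $\bv{b}$ has $\Omega((d+\epsilon^{-2})\log(1/\eta))$ bits.
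\end{theorem}

Thus both sketch sizes are optimal up to constants when $\delta$ is constant and $\eta\leq(\epsilon/d)^2$. Our main result is that no other loss behaves this way.

\begin{theorem}[Main Result]\label{thm:main}
Let $L$ be a non-quadratic loss and let $\gamma>0$. There are constants $\epsilon,c,C,s_0>0$, depending only on $L$ and $\gamma$, such that the following holds for all $d\geq s\geq s_0$ and $n\geq Cd$. Suppose that, for every $\bv{A}\in\R^{n\times d}$ with at most $s$ non-zeros per row and every $\bv{b}\in\R^n$, one can estimate $\OPT_L(\bv{A},\bv{b})$ to additive error $\epsilon$ with probability $2/3$, given $\Sk(\bv{A})$ and all of $\bv{b}$. Then $\Sk(\bv{A})$ has at least $c\,ds^{1-\gamma}$ bits. In particular, dense matrices require $\Omega(d^{2-\gamma})$ bits.
\end{theorem}

The hard matrices have only $O(ds)$ non-zeros, so they are nearly incompressible. Together, Theorems~\ref{thm:ls} and~\ref{thm:main} give a characterization: \emph{a loss admits sketches of $d^{1+o(1)}$ bits for every fixed additive error if and only if it is quadratic.}

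Theorem~\ref{thm:ls} has a short proof. It uses the independence behind Fact~\ref{fact:gauss}, and the observation that the column span of $\bPi\bv{A}$ has a short description. Most of our work goes into Theorem~\ref{thm:main}. We show that a non-quadratic loss lets the entries of $\bv{b}$ act as switches, with which the query can apply an arbitrary permutation to data stored in $\bv{A}$. We then reduce from the Boolean Hidden Hypermatching problem \cite{GKKRW07,VY11}. Detecting parities with a non-polynomial function follows work on sketching singular values \cite{BS15,LW16}. There, the second player inserts the hypermatching into the matrix. Here that player cannot change the matrix, and the switching network is the new ingredient.

The results have limits. Theorem~\ref{thm:ls} does not recover coefficients. In Theorem~\ref{thm:main}, $\epsilon$ shrinks with $\gamma$, and we prove nothing about large constant approximation factors. We report no experiments.

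\subsection{Example Applications}\label{sec:app}
\paragraph{Dataset Search.} The sketch of $\bv{b}$ in Theorem~\ref{thm:ls} works with every table that has at most $d$ columns. By a union bound, $O(d\epsilon^{-2}\log Q)$ numbers per table suffice to score all of $Q\geq 2$ tables to relative error $\epsilon$.

\paragraph{Data Augmentation.} A user who already has features $\bv{X}\in\R^{n\times m}$ wants $\OPT([\bv{X}\ \bv{A}],\bv{b})$. In Section~\ref{sec:ls} we show that a sketch of $\bv{A}$ with $O(d(m+\epsilon^{-2}))$ real numbers gives relative error $\epsilon$ for this quantity.

\paragraph{Quotient Norms.} For a subspace $E\subseteq\R^n$, let $\|\bv{v}\|_{\ell_p/E}=\min_{\bv{e}\in E}\|\bv{v}-\bv{e}\|_p$. For $p\leq2$, distances in any \emph{subspace} of $\ell_p$ can be sketched with $O(1/\epsilon^2)$ numbers \cite{Ind06}. Quotients can be harder: planar earth mover distance, a quotient of $\ell_1$, has no constant size, constant factor sketch \cite{AKR15}. Our construction gives a nearly linear lower bound.

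\begin{corollary}\label{cor:quot}
Let $1\leq p<\infty$, $p\neq2$, and $\gamma>0$. There is an $\epsilon>0$ and, for infinitely many $n$, a fixed subspace $E\subseteq\R^n$ with the following property. Estimating $\|\bv{v}-\bv{w}\|_{\ell_p/E}$ to relative error $\epsilon$ with probability $2/3$, given $\bv{w}$ and a sketch of $\bv{v}$, requires $\Omega(n^{1-\gamma})$ bits.
\end{corollary}

\subsection{Notation and Preliminaries}
\noindent\textbf{Linear Algebra Notation.} We write $\bv{M}^+$ for the pseudoinverse, $\circ$ for the entrywise product, $\bv{e}_i$ for a standard basis vector, and $[n]=\{1,\dots,n\}$. For a power of two $q$, $\bv{H}_q$ is the symmetric $\pm1$ Hadamard matrix, so $\bv{H}_q^2=q\bv{I}$.

\smallskip
\noindent\textbf{Model.} The shared random seed is free, and is known to the estimator. Lower bounds count the worst-case number of bits in a sketch, which may be any function of its input and the seed.

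\smallskip
\noindent\textbf{Standard Facts.} We use four classical results.
\begin{itemize}
\item \emph{Fr\'echet's theorem.} If $f:\R\to\R$ is continuous and all its $r^\text{th}$ differences $\sum_{j=0}^r(-1)^j\binom rj f(t+ju)$ vanish, then $f$ is a polynomial of degree less than $r$.
\item \emph{Bene\v{s} routing} \cite{Ben65}. Every permutation of $[q]^r$ is a composition of $2r-1$ permutations, of which the $i^\text{th}$ changes only coordinate $\min(i,2r-i)$ of each point.
\item \emph{Hypercontractivity} \cite{OD14}. For $f:\{\pm1\}^m\to\R$ and $\rho\in[0,1]$, $\sum_S\rho^{|S|}\hat f(S)^2\leq(\E|f|^{1+\rho})^{2/(1+\rho)}$.
\item \emph{Augmented indexing} \cite{MNSW98,CW09}. Alice has $K$ bits. Bob has an index and all bits before it. If one message from Alice lets Bob find the indexed bit with probability $2/3$, the message has $\Omega(K)$ bits.
\end{itemize}

\section{Sketching the Least Squares Error}\label{sec:ls}
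The sketched error in Fact~\ref{fact:gauss} depends on $\bPi\bv{A}$ only through its column span. A generic $d$-dimensional subspace of $\R^{d+k}$ is the graph of a linear map from $\R^d$ to $\R^k$. We store that map, which takes $dk$ numbers instead of $d(d+k)$.

\begin{algorithm}[ht]
\caption{Residual Sketching}\label{alg:sketch}
\begin{algorithmic}[1]
\Require $\bv{A}\in\R^{n\times d}$ or $\bv{b}\in\R^n$, parameters $d$ and $k$, and the shared seed.
\State Use the seed to draw standard Gaussian matrices $\bPi_1\in\R^{d\times n}$ and $\bPi_2\in\R^{k\times n}$.
\State For a matrix, \Return $\Sk(\bv{A})=\bv{Z}=\bPi_2\bv{A}(\bPi_1\bv{A})^+\in\R^{k\times d}$.
\State For a vector, \Return $\Sk(\bv{b})=(\bPi_1\bv{b},\bPi_2\bv{b})$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Error Estimation}\label{alg:est}
\begin{algorithmic}[1]
\Require $\Sk(\bv{A})=\bv{Z}$ and $\Sk(\bv{b})=(\bv{u}_1,\bv{u}_2)$.
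\State \Return $W=\frac1k\|(\bv{I}+\bv{Z}\bv{Z}^T)^{-1/2}(\bv{u}_2-\bv{Z}\bv{u}_1)\|_2^2$.
\end{algorithmic}
\end{algorithm}

Although neither party knows the optimal residual, the two sketches yield an exact Gaussian sketch of it.

\begin{lemma}\label{lem:resid}
Let $\bv{P}_{\bv{A}}$ be the orthogonal projection onto the column span of $\bv{A}$, and let $\bv{R}=(\bv{I}+\bv{Z}\bv{Z}^T)^{-1/2}(\bPi_2-\bv{Z}\bPi_1)$. Then $\bv{R}$ has the same distribution as $\bv{G}(\bv{I}-\bv{P}_{\bv{A}})$, where $\bv{G}\in\R^{k\times n}$ is standard Gaussian.
\end{lemma}
\begin{proof}
Stack $\bPi_1$ and $\bPi_2$ into $\bPi$. Then $\bv{R}=\bv{C}\bPi$, where $\bv{C}=(\bv{I}+\bv{Z}\bv{Z}^T)^{-1/2}[-\bv{Z}\ \ \bv{I}]$ has orthonormal rows and depends only on $\bPi\bv{P}_{\bv{A}}$.

Almost surely $\bPi_1$ is injective on the column span of $\bv{A}$. Then $\bPi_1\bv{A}$ and $\bv{A}$ have the same kernel, so $(\bPi_1\bv{A})^+\bPi_1\bv{A}=\bv{A}^+\bv{A}$ and $\bv{Z}\bPi_1\bv{A}=\bPi_2\bv{A}$. Hence $\bv{R}\bv{A}=\bv{0}$, and $\bv{R}=\bv{C}\bPi(\bv{I}-\bv{P}_{\bv{A}})$.

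The matrices $\bPi(\bv{I}-\bv{P}_{\bv{A}})$ and $\bPi\bv{P}_{\bv{A}}$ are independent. So $\bv{R}$ is distributed as $\bv{C}\bPi'(\bv{I}-\bv{P}_{\bv{A}})$, for a copy $\bPi'$ of $\bPi$ that is independent of $\bv{C}$. The matrix $\bv{C}\bPi'$ is standard Gaussian.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
By Lemma~\ref{lem:resid}, $W=\|\bv{R}\bv{b}\|_2^2/k$ is distributed as $\OPT\cdot\chi_k^2/k$. It has relative error $\epsilon/2$, except with probability $2e^{-k\epsilon^2/32}\leq\delta/2$. Rounding is handled in Appendix~\ref{app:round}.
\end{proof}

For data augmentation, replace $k$ by $k+m$ and let the user sketch $\bv{b}$ and each column of $\bv{X}$. The estimator can then form $\bv{R}\bv{X}$ and $\bv{R}\bv{b}$. We have $\OPT([\bv{X}\ \bv{A}],\bv{b})=\OPT((\bv{I}-\bv{P}_{\bv{A}})\bv{X},(\bv{I}-\bv{P}_{\bv{A}})\bv{b})$. By Lemma~\ref{lem:resid} and Fact~\ref{fact:gauss}, $\OPT(\bv{R}\bv{X},\bv{R}\bv{b})/(k+m-\mathrm{rank}(\bv{R}\bv{X}))$ estimates this value to relative error $\epsilon$ with probability $1-\delta$.

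\section{Non-Quadratic Losses}\label{sec:lower}
This section proves Theorem~\ref{thm:main}. Fix a non-quadratic loss $L$. Alice, who holds $\bv{A}$, stores many sign vectors in its columns. Bob chooses $\bv{b}$ so that a nearly optimal solution selects one of these vectors, permutes it, and pays a cost that depends on the parities of consecutive groups of entries. Alice knows neither the vector nor the permutation, so she must say a great deal about all of her vectors.

\subsection{Hidden Parities}
Let $r\geq2$ and let $m$ be a multiple of $2r$. Split $[m]$ into consecutive groups $I_1,\dots,I_{m/r}$ of size $r$. In the \emph{hidden parity problem}, Alice receives independent uniform vectors $\bv{a}^1,\dots,\bv{a}^M\in\{\pm1\}^m$. An index $j\in[M]$, a permutation $\pi$ of $[m]$, and a sign $\theta$ are drawn uniformly and independently. Bob receives $j$ and the signed permutation $\bv{P}$ given by $(\bv{P}\bv{a})_i=\zeta_i\bv{a}_{\pi(i)}$. The signs $\zeta_i$ are uniform subject to
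\[
\prod_{i\in I_h}(\bv{P}\bv{a}^j)_i=\theta\qquad\text{for all }h\leq m/2r.
\]
Alice sends one message, and Bob guesses $\theta$.

\begin{lemma}\label{lem:bhh}
If Bob is correct with probability at least $0.6$, the message has at least $M(m^{1-1/r}/20000-1)$ bits.
\end{lemma}

This is an indexed form of the bound of Verbin and Yu \cite{VY11}. We prove it in Appendix~\ref{app:bhh}.

\subsection{Permuting with Sign Changes}
Let $r\geq2$ and $q\geq2r$ be powers of two. We treat $r$ as a constant and let $q$ grow. Set
\[
m=q^r,\qquad N=qm,\qquad T=4r-2.
\]
For $\bv{v}\in\R^m$, let $\bv{v}\otimes\bv{1}\in\R^N$ hold $q$ copies of each entry. At the price of this repetition, a constant number of sign changes can carry out any permutation.

\begin{lemma}\label{lem:route}
There are orthogonal matrices $\bv{Q}_1,\dots,\bv{Q}_T\in\R^{N\times N}$ such that, for every signed permutation $\bv{P}$, there are $\sigma^1,\dots,\sigma^T\in\{\pm1\}^N$ with the following property. For every $\bv{a}\in\{\pm1\}^m$, the vectors
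\[
\bar{\bv{y}}^0=\bv{a}\otimes\bv{1},\qquad\bar{\bv{y}}^t=\sigma^t\circ(\bv{Q}_t\bar{\bv{y}}^{t-1})
\]
all lie in $\{\pm1\}^N$, and $\bar{\bv{y}}^T=(\bv{P}\bv{a})\otimes\bv{1}$.
\end{lemma}
\begin{proof}
Identify $[m]$ with $[q]^r$ and use Bene\v{s} routing. Each of its $2r-1$ stages permutes entries within the parts of a fixed partition of $[m]$ into sets of size $q$. It suffices to implement a stage on one such set in two steps.

Let $\bv{v}\in\{\pm1\}^q$ be the entries in the set, and view their copies as the $q\times q$ matrix $\bv{v}\bv{1}^T$. Let $\bv{S}$ be the desired permutation matrix and $\bv{H}=\bv{H}_q$. The first step uses the identity map and the signs $\bv{S}^T\bv{H}$. It produces $\bv{X}=\mathrm{diag}(\bv{v})\bv{S}^T\bv{H}$. The second step applies the fixed orthogonal map $\bv{X}\mapsto\bv{H}\bv{X}^T\bv{H}/q$, which gives
\[
\bv{S}\,\mathrm{diag}(\bv{v})\bv{H}=\mathrm{diag}(\bv{S}\bv{v})\,\bv{S}\bv{H}.
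\]
It then applies the signs $\bv{S}\bv{H}$, which leaves $(\bv{S}\bv{v})\bv{1}^T$. Every matrix produced has $\pm1$ entries. The signs of $\bv{P}$ are absorbed into $\sigma^T$.
\end{proof}

\subsection{Building Switches from the Loss}
For $t\in\R$, define
\[
\varphi_t(z)=L(t+z)+L(t-z)-2L(t).
\]
This function is even, convex, and non-negative, and $\varphi_t(0)=0$. Let $\ell$ be a linear form in the regression variables. Two rows $\ell$ and $-\ell$, both with target $-t$, contribute $\varphi_t(\ell)+2L(t)$ to the cost. Positive integer multiples are obtained by repeating rows. The form $\ell$ belongs to Alice, while \emph{the offset $t$ belongs to Bob}. For a quadratic loss, $\varphi_t$ does not depend on $t$. For every other loss it does.

Let $\omega(z)=\min(z^2,|z|)$. For $\Lambda\geq0$ and $\eta>0$, considering $|z|\le1$ and $|z|\geq1$ separately gives
\begin{equation}\label{eq:omega}
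K\omega(z)\geq\Lambda|z|-\eta\quad\text{for all }z,\qquad\text{if }K\geq\max(\Lambda,\Lambda^2/4\eta).
\end{equation}
The next lemma lists what we need from $L$. It assumes no smoothness, and is proven in Appendix~\ref{app:loss}.

\begin{lemma}\label{lem:loss}
Let $L$ be a non-quadratic loss.
\begin{enumerate}
\item[(a)] There are $t_0\in\R$ and $c,\kappa>0$ such that $\varphi_{t_0}\geq c\,\omega$, and $\chi=\varphi_{t_0-1}$ satisfies
\[
\chi(y)\geq\chi(1)+\kappa(y-1)+c\,\omega(y-1)\qquad\text{for all }y.
\]
\item[(b)] There are $t_1,t_2,\lambda,\alpha\in\R$ such that, for $g(y,u)=\varphi_{t_1}(\lambda y-\alpha u)+\varphi_{t_2}(\lambda y+\alpha u)$, the smallest minimizer of $g(\cdot,1)$ is $y=1$.
\item[(c)] For every $r$ there is a convex $\psi:\R\to\R$ with
\[
\Delta=\E_{\bv{z}\in\{\pm1\}^r}\left[\bv{z}_1\cdots\bv{z}_r\,\psi(\bv{z}_1+\dots+\bv{z}_r)\right]\neq0.
\]
For a linear form $\ell$, $\psi(\ell)$ equals, up to an additive constant, the cost of a fixed number of rows with fixed targets, minimized over at most one new variable.
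\end{enumerate}
\end{lemma}

By exchanging the offsets $t_1$ and $t_2$, Bob turns $g(y,u)$ into $g(y,-u)$. This changes neither the matrix nor the additive constant. So $g$ is a switch that favors $y=u$ or $y=-u$, at Bob's choice.

We will place switches between the dense matrices $\bv{Q}_t$. The difficulty is that $L$ may grow only linearly. A large error in one coordinate is then cheap, and $\bv{Q}_t$ spreads it over many coordinates. We therefore track only the inner product between the actual and the intended vector, which orthogonal maps preserve. The next lemma passes a linear penalty on this inner product backwards through a switch.

\begin{lemma}\label{lem:switch}
For all $\mu\in\R$ and $\eta>0$, there are positive integers $K,K'$ and a number $\mu'$ such that $G(y,u)=Kg(y,u)+K'\chi(y)$ satisfies
\[
G(y,u)+\mu(y-1)\geq G(1,1)+\mu'(u-1)-\eta\qquad\text{for all }y,u\in\R.
\]
\end{lemma}
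\begin{proof}
Choose $K'$ so that $\nu=K'\kappa+\mu>0$. By Lemma~\ref{lem:loss}(a), the left side is at least $K'\chi(1)+F(u)$, where
\[
F(u)=\inf_y\,[Kg(y,u)+\nu(y-1)].
\]
Let $y_0=1-\eta/\nu$. By Lemma~\ref{lem:loss}(b), $\beta=(g(y_0,1)-g(1,1))/(1-y_0)$ is positive. Choose $K\geq\nu/\beta$. For $y\leq y_0$, convexity gives $K(g(y,1)-g(1,1))\geq\nu(1-y)$. For $y\geq y_0$, we have $g(y,1)\geq g(1,1)$ and $\nu(y-1)\geq-\eta$. So $F(1)\geq Kg(1,1)-\eta$.

The function $F$ is convex, is never $+\infty$, and is finite at $1$. It is therefore finite everywhere. Take $\mu'$ to be a subgradient of $F$ at $1$.
\end{proof}

\subsection{The Network}
For $\bv{z}\in\{\pm1\}^m$, define $\Psi(\bv{z})=\frac1m\sum_{h=1}^{m/r}\psi\big(\sum_{i\in I_h}\bv{z}_i\big)$.

\begin{lemma}\label{lem:net}
For every $\eta>0$ there are constants $c_0,\mu_0,C_0$, depending only on $L$, $r$, and $\eta$, such that the following holds for every $q$. There are matrices $\bv{B}$ and $\bv{C}$, with the same number of rows (at most $C_0N$), where $\bv{B}$ has at most $(T+1)N$ columns and $\bv{C}$ has $m$ columns. For each signed permutation $\bv{P}$ there is a vector $\bv{b}_{\bv{P}}$, with entries in $[-C_0,C_0]$, such that
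\[
V_{\bv{P}}(\bv{v})=\frac1N\inf_{\bv{y}}\cost_L(\bv{B}\bv{y}+\bv{C}\bv{v}-\bv{b}_{\bv{P}})
\]
satisfies, for all $\bv{a}\in\{\pm1\}^m$ and $\bv{v}\in\R^m$,
\begin{align}
V_{\bv{P}}(\bv{a})&\leq c_0+\Psi(\bv{P}\bv{a}),\label{eq:up}\\
V_{\bv{P}}(\bv{v})&\geq c_0+\Psi(\bv{P}\bv{a})+\frac{\mu_0}{m}\langle\bv{v}-\bv{a},\bv{a}\rangle-\eta.\label{eq:low}
\end{align}
\end{lemma}
\begin{proof}
Use variables $\bv{y}^1,\dots,\bv{y}^T\in\R^N$. Write $\bv{y}^0=\bv{v}\otimes\bv{1}$ and $\bv{u}^t=\bv{Q}_t\bv{y}^{t-1}$; these are linear in $\bv{v}$ and the variables. Let $\mathcal{J}$ be the partition of $[N]$ into the $q$ copies of each group $I_h$. Take $\sigma^1,\dots,\sigma^T$ from Lemma~\ref{lem:route}. Up to an additive constant, the objective is $\Phi_1+\dots+\Phi_{T+1}$, where
\[
\Phi_t=\sum_{i=1}^NG_t(\bv{y}^t_i,\sigma^t_i\bv{u}^t_i)\quad(t\leq T),\qquad
\Phi_{T+1}=K_0\sum_{i=1}^N\chi(\bv{y}^T_i)+\sum_{J\in\mathcal{J}}\psi\Big(\sum_{i\in J}\bv{y}^T_i\Big).
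\]

\emph{Parameters.} Let $\eta'=\eta/(T+1)$, and let $\Lambda$ bound the absolute values of the subgradients of $\psi$ on $[-r,r]$. By \eqref{eq:omega}, choose an integer $K_0$ with $K_0c\,\omega(z)\geq\Lambda|z|-\eta'$, and set $\mu_T=K_0\kappa$. For $t=T,\dots,1$, apply Lemma~\ref{lem:switch} to $\mu_t$ and $\eta'$. Call the resulting function $G_t$ and the resulting slope $\mu_{t-1}$. None of these choices depends on $q$, $\bv{P}$, or $\bv{a}$.

The objective uses $O(N)$ rows with bounded targets, and at most $N/r$ additional variables for the $\psi$ terms. Only the targets depend on $\bv{P}$. The additive constant is a fixed multiple of $N$.

\emph{Upper bound.} Let $\bar\Phi_t$ be the value of $\Phi_t$ at $\bv{v}=\bv{a}$ and $\bv{y}^t=\bar{\bv{y}}^t$. Since $G_t(-y,-u)=G_t(y,u)$, we have $\bar\Phi_t=NG_t(1,1)$ for $t\leq T$. Also $\bar\Phi_{T+1}=N(K_0\chi(1)+\Psi(\bv{P}\bv{a}))$. So the cost of this solution is $N(c_0+\Psi(\bv{P}\bv{a}))$ for a constant $c_0$, which proves \eqref{eq:up}.

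\emph{Lower bound.} Take any $\bv{v},\bv{y}^1,\dots,\bv{y}^T$, and put $e_t=\langle\bv{y}^t,\bar{\bv{y}}^t\rangle-N$. Because $\chi$ is even and $\bar{\bv{y}}^T_i=\pm1$, Lemma~\ref{lem:loss}(a) gives
\[
K_0\chi(\bv{y}^T_i)\geq K_0\chi(1)+\mu_T(\bar{\bv{y}}^T_i\bv{y}^T_i-1)+\Lambda|\bv{y}^T_i-\bar{\bv{y}}^T_i|-\eta'.
\]
By convexity, the $\psi$ terms are smaller than at $\bar{\bv{y}}^T$ by at most $\Lambda\|\bv{y}^T-\bar{\bv{y}}^T\|_1$ in total. Hence
\begin{equation}\label{eq:read}
\Phi_{T+1}\geq\bar\Phi_{T+1}+\mu_Te_T-\eta'N.
\end{equation}
For $t\leq T$, let $\bar{\bv{u}}^t=\bv{Q}_t\bar{\bv{y}}^{t-1}=\sigma^t\circ\bar{\bv{y}}^t$. Multiplying both arguments by the sign $\bar{\bv{y}}^t_i$ shows that
\[
G_t(\bv{y}^t_i,\sigma^t_i\bv{u}^t_i)=G_t(\bar{\bv{y}}^t_i\bv{y}^t_i,\ \bar{\bv{u}}^t_i\bv{u}^t_i).
\]
Apply Lemma~\ref{lem:switch} and sum over $i$. Orthogonality of $\bv{Q}_t$ gives $\langle\bv{u}^t,\bar{\bv{u}}^t\rangle-N=e_{t-1}$, so
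\begin{equation}\label{eq:layer}
\Phi_t+\mu_te_t\geq\bar\Phi_t+\mu_{t-1}e_{t-1}-\eta'N.
\end{equation}
Add \eqref{eq:read} and all the inequalities \eqref{eq:layer}. The terms $\mu_te_t$ cancel for $t\geq1$, leaving $\sum_t\Phi_t\geq\sum_t\bar\Phi_t+\mu_0e_0-\eta N$. Since $e_0=\frac Nm\langle\bv{v}-\bv{a},\bv{a}\rangle$, this is \eqref{eq:low}.
\end{proof}

\subsection{Completing the Reduction}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a power of two $r\geq2$ with $4/(r+1)\leq\gamma$. Let $\eta=|\Delta|/10r$ and apply Lemma~\ref{lem:net}. Let $q$ be the largest power of two with $(T+2)q^{r+1}\leq s$; by choosing $s_0$ we may assume that $q$ is large. Set $D=m/q$ and $\bv{H}=\bv{H}_D$. We use the sketch to solve the hidden parity problem with $M=D\lfloor d/s\rfloor$.

\emph{The instance.} Alice divides her vectors into batches of size $D$. She builds a block diagonal matrix with one block per batch, padded with zeros. For a batch $\bv{a}^1,\dots,\bv{a}^D$, the block has variables $\bv{x}\in\R^D$ and $\bv{y}$. Its rows are $\bv{B}\bv{y}+\bv{C}\sum_l\bv{x}_l\bv{a}^l$, together with $K_1N/D$ copies of each of the rows $\pm(\bv{H}\bv{x})_i$. Here $K_1$ is an integer, chosen by \eqref{eq:omega} so that
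\begin{equation}\label{eq:sel}
K_1\varphi_{t_0}(z)\geq2|\mu_0||z|-\eta\qquad\text{for all }z.
\end{equation}
Each block has at most $s$ columns and $O(s)$ rows. So the matrix has at most $s$ non-zeros per row, and $O(d)$ rows suffice.

Bob sets $\bv{b}$ to zero outside the block containing $\bv{a}^j$. The other blocks then have optimal cost zero. Renumber the vectors so that $j\in[D]$. In the remaining block he uses $\bv{b}_{\bv{P}}$, and gives the rows $\pm(\bv{H}\bv{x})_i$ the targets $-t_0\pm\bv{H}_{ij}$. With $\bv{z}=\bv{H}(\bv{x}-\bv{e}_j)$, we get
\[
\frac{\OPT_L(\bv{A},\bv{b})}N=2K_1L(t_0)+\inf_{\bv{x}}\Big[V_{\bv{P}}\Big(\sum_l\bv{x}_l\bv{a}^l\Big)+\frac{K_1}D\sum_{i=1}^D\varphi_{t_0}(\bv{z}_i)\Big].
\]

\emph{Its value.} Define $\bv{w}\in\R^D$ by $\bv{w}_l=\langle\bv{a}^l,\bv{a}^j\rangle/m$. Then $m((\bv{H}\bv{w})_i-\bv{H}_{ij})$ is a sum of $(D-1)m$ independent uniform signs. By Hoeffding's inequality, $\|\bv{H}\bv{w}\|_\infty\leq2$ except with probability $2De^{-q/2}=o(1)$. On this event, the linear term in \eqref{eq:low}, with $\bv{a}=\bv{a}^j$, is
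\[
\mu_0\langle\bv{w},\bv{x}-\bv{e}_j\rangle=\frac{\mu_0}D\langle\bv{H}\bv{w},\bv{z}\rangle\geq-\frac{2|\mu_0|}D\|\bv{z}\|_1.
\]
Let $c_1=c_0+2K_1L(t_0)$. Use \eqref{eq:low} and \eqref{eq:sel} for a lower bound, and \eqref{eq:up} with $\bv{x}=\bv{e}_j$ for an upper bound:
\[
c_1+\Psi(\bv{P}\bv{a}^j)-2\eta\ \leq\ \OPT_L(\bv{A},\bv{b})/N\ \leq\ c_1+\Psi(\bv{P}\bv{a}^j).
\]

\emph{Recovering $\theta$.} Given $\theta$, the groups of $\bv{P}\bv{a}^j$ are independent. Half are uniform, and half are uniform conditioned on having product $\theta$. Let $\bar\psi$ be the mean of $\psi$ applied to the sum of a uniform group. Conditioning changes this mean to $\bar\psi+\theta\Delta$. By Chebyshev's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:conc}
\Big|\Psi(\bv{P}\bv{a}^j)-\frac{\bar\psi}r-\frac{\theta\Delta}{2r}\Big|\leq\eta.
\end{equation}
The vector $\bv{b}$ has $O(N)$ non-zero entries, all bounded by a constant. So $\cost_L(-\bv{b})\leq C_1N$ for a constant $C_1>0$. Set $\epsilon=\eta/C_1$.

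With probability $2/3-o(1)$, the estimate $W$ now satisfies
\[
\Big|\frac WN-c_1-\frac{\bar\psi}r-\frac{\theta\Delta}{2r}\Big|\leq4\eta<\frac{|\Delta|}{2r},
\]
which determines $\theta$. By Lemma~\ref{lem:bhh}, the number of bits in $\Sk(\bv{A})$ is
\[
\Omega(Mm^{1-1/r})=\Omega\Big(\frac ds\,q^{2r-2}\Big)=\Omega\big(ds^{1-4/(r+1)}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quot}]
Take $L(z)=|z|^p$, choose $r$ and $\eta$ as above, and let $E$ be the column span of $\bv{B}$. Then $\|\bv{C}\bv{a}-\bv{b}_{\bv{P}}\|^p_{\ell_p/E}=NV_{\bv{P}}(\bv{a})$. By Lemma~\ref{lem:net}, $V_{\bv{P}}(\bv{a})$ is within $\eta$ of $c_0+\Psi(\bv{P}\bv{a})=O(1)$. So a small enough constant relative error determines $\Psi(\bv{P}\bv{a})$ to within $2\eta$, and by \eqref{eq:conc} it determines $\theta$. Lemma~\ref{lem:bhh} with $M=1$ gives $\Omega(q^{r-1})$ bits, while $n=O(q^{r+1})$.
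\end{proof}

\appendix
\section{Supporting Proofs}
\subsection{Rounding in Theorem~\ref{thm:ls}}\label{app:round}
Assume $\bv{b}\neq\bv{0}$. We store $\bv{u}=\bPi\bv{b}/\|\bv{b}\|_2$, and we store $\|\bv{b}\|_2^2$ to relative error $\epsilon/4$. By Markov's inequality, $\|\bv{u}\|_2^2\leq4(d+k)/\delta$ except with probability $\delta/4$.

Let $\bv{U}$ be an orthonormal basis for the column span of $\bv{A}$, and let $\bv{G}_i=\bPi_i\bv{U}$. These are standard Gaussian matrices, and $\bv{Z}=\bv{G}_2\bv{G}_1^+$ almost surely. We have $\|\bv{G}_2\|_F^2\leq8dk/\delta$ except with probability $\delta/8$. Also $\|\bv{G}_1^+\|_F^2=\sum_i\tau_i^{-2}$, where $\tau_i$ is the distance from column $i$ of $\bv{G}_1$ to the span of the others. Each $\tau_i$ stochastically dominates the absolute value of a standard Gaussian. So all $\tau_i\geq\delta/8d$ except with probability $\delta/8$. Altogether, with probability $1-\delta/2$, the entries of $\bv{Z}$ and $\bv{u}$ are at most $\mathrm{poly}(d,k,1/\delta)$ in absolute value.

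The matrix $\bv{C}$ in Lemma~\ref{lem:resid} has orthonormal rows and kernel $\{(\bv{v},\bv{Z}\bv{v}):\bv{v}\in\R^d\}$. So $\sqrt{kW}/\|\bv{b}\|_2$ is the distance from $\bv{u}$ to this subspace. The nearest point has $\|\bv{v}\|_2\leq\|\bv{u}\|_2$. Replacing $\bv{Z}$ by $\bv{Z}'$, and then $\bv{u}$ by $\bv{u}'$, therefore changes the distance by at most
\[
\|\bv{Z}-\bv{Z}'\|_F\|\bv{u}\|_2+\|\bv{u}-\bv{u}'\|_2.
\]
With $O(\log\frac{dk}{\delta\eta})$ bits per entry, this is at most $\eta/10$. When the exact estimate has relative error $\epsilon/2$, we have $W/\|\bv{b}\|_2^2\leq5/4$, so rounding changes this ratio by at most $\eta/4$. Multiplying by the stored value of $\|\bv{b}\|_2^2$ gives \eqref{eq:mixed}. \qed

\subsection{Proof of Lemma~\ref{lem:bhh}}\label{app:bhh}
We follow the Fourier argument of \cite{GKKRW07,VY11}. By averaging, assume that the protocol is deterministic. Let $K=m^{1-1/r}/200$. Suppose that the message has $B$ bits, where $B/M+1\leq K/100$. In particular, $K\geq100$.

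Let $w_h=\prod_{i\in I_h}\bv{a}^j_{\pi(i)}$ for $h\leq m/2r$. Bob's signs $\zeta$ can be generated from $\theta w$ alone. Let $\tau$ be the expected total variation distance of $w$ from uniform, conditioned on the message, $j$, and $\pi$. Then Bob is correct with probability at most $1/2+\tau$. We show that $\tau\leq0.04$.

Let $f$ be the density of $\bv{a}^j$ given the message and $j$, with respect to the uniform distribution. Alice's vectors are independent, so $\E\log_2f(\bv{a}^j)$, which is the average mutual information between the message and one vector, is at most $B/M$. The negative part of $\log_2f(\bv{a}^j)$ has mean at most $1$, since $x\log_2(1/x)\leq1$. By Markov's inequality, $\Pr[f(\bv{a}^j)>2^K]\leq0.01$.

Let $f_1=f\cdot1[f\leq2^K]$ and $\mathcal{W}_i=\sum_{|S|=i}\hat f_1(S)^2$. Each character of $w$ is the character of $\bv{a}^j$ on a union of sets $\pi(I_h)$ with $h\le m/2r$. A fixed set of size $r\ell$ is such a union with probability
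\[
p_\ell=\binom{m/2r}{\ell}\Big/\binom m{r\ell}\leq\binom{m/r}\ell^{-(r-1)}\leq\Big(\frac{r\ell}m\Big)^{(r-1)\ell},
\]
where we used $\binom m{r\ell}\geq\binom{m/r}\ell^r$. By Cauchy--Schwarz and Parseval's identity,
\[
\tau\leq0.01+\frac12\,\E\Big(\sum_{\ell=1}^{m/2r}p_\ell\mathcal{W}_{r\ell}\Big)^{1/2}.
\]
Since $\E f_1\leq1$ and $0\le f_1\leq2^K$, hypercontractivity gives $\mathcal{W}_i\leq\rho^{-i}2^{2K\rho}$ for all $\rho\in(0,1]$. For $i\leq8K$, take $\rho=i/8K$ to get $\mathcal{W}_i\leq(10K/i)^i$. So each term with $r\ell\leq8K$ is at most $((10K)^r/m^{r-1})^\ell=20^{-r\ell}$. If $r\ell>8K$, then $p_\ell\leq2^{-r\ell/2}\leq2^{-4K}$, while $\sum_i\mathcal{W}_i=\E f_1^2\leq2^K$. The whole sum is at most $1/399+2^{-3K}<0.003$. Hence $\tau\leq0.04$. \qed

\subsection{Proof of Lemma~\ref{lem:loss}}\label{app:loss}
\paragraph{Part (a).} The only affine loss is zero, which is quadratic. So on some interval $[z_1,z_2]$, $L$ lies strictly below its chord $\ell$ at the midpoint. For small $c'>0$, the function $L(z)-\ell(z)+c'(z-z_1)(z_2-z)$ is negative at the midpoint and zero at both ends. It has an interior minimizer $t_0$. Thus, for some slope $\beta$,
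\[
L(t_0+z)-L(t_0)-\beta z\geq c'z^2
\]
on an interval $|z|\leq\rho$, with $0<\rho\leq1$. The left side is convex and vanishes at $0$, so it is at least $c'\rho|z|$ for $|z|\geq\rho$. With $c=c'\rho$, we get $L(t_0+z)\geq L(t_0)+\beta z+c\,\omega(z)$ for all $z$. Adding this inequality for $z$ and $-z$ gives $\varphi_{t_0}\geq c\,\omega$.

Next, $\chi(y)$ is the sum of $L(t_0+(y-1))$ and a convex function of $y$. Bound the first summand as above, and the second by a supporting line at $y=1$. This gives the stated inequality for some $\kappa$. Setting $y=-1$ and using $\chi(-1)=\chi(1)$ shows that $\kappa\geq c>0$.

\paragraph{Part (b).} Suppose $\varphi_t$ did not depend on $t$. Then every third difference of $L$, which has the form $\varphi_{t+u}(u)-\varphi_{t+2u}(u)$, would vanish. By Fr\'echet's theorem, $L$ would be a polynomial of degree at most two, and hence a quadratic loss. So $\varphi_{t_1}\neq\varphi_{t_2}$ for some $t_1,t_2$.

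Both functions are locally Lipschitz and vanish at $0$. So there is a point $\alpha$ at which both are differentiable, with different derivatives. Let $f(y)=\varphi_{t_1}(y-\alpha)+\varphi_{t_2}(y+\alpha)$. Then $f'(0)=\varphi_{t_2}'(\alpha)-\varphi_{t_1}'(\alpha)\neq0$. At least one of $\varphi_{t_1},\varphi_{t_2}$ is not identically zero, and it tends to infinity in both directions. The minimizers of $f$ therefore form a non-empty compact interval that excludes $0$. Let $\lambda$ be its endpoint nearest to $0$. Then $1$ is the smallest minimizer of $g(y,1)=f(\lambda y)$.

\paragraph{Part (c).} Suppose a convex function $f$ has a non-zero $r^\text{th}$ difference at the points $t,t+u,\dots,t+ru$. For $\psi(S)=f(t+u(S+r)/2)$, the quantity $\Delta$ is $\pm2^{-r}$ times that difference, so $\Delta\neq0$. If $L$ is not a polynomial, Fr\'echet's theorem lets us take $f=L$. This needs a single row.

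If $L$ is a polynomial, it has even degree at least four. Pick $t_3$ with $a=L''(t_3)>0$, and let
\[
f_\infty(S)=\min_w\,[L(w)+a(S-w)^2].
\]
We claim that $f_\infty$ is not a polynomial. We have $0\leq f_\infty(S)\leq aS^2$. The minimizer satisfies $L(w)\leq aS^2$, so $w=o(|S|)$ and $f_\infty(S)/S^2\to a$ as $|S|\to\infty$. The only polynomial with these properties is $aS^2$. But $L'(0)=0$, so $f_\infty(S)<aS^2$ for $S\neq0$. This proves the claim, and so $f_\infty$ has a non-zero $r^\text{th}$ difference.

For positive integers $j$, define the convex functions
\[
f_j(S)=\min_w\,[L(w)+j^2\varphi_{t_3}((S-w)/j)].
\]
As $j\to\infty$, $j^2\varphi_{t_3}(z/j)\to az^2$ uniformly on compact sets. For fixed $S$ the minimizers stay bounded, because $L$ tends to infinity and $\varphi_{t_3}\geq0$. So $f_j\to f_\infty$ pointwise, and some $f_j$ has a non-zero $r^\text{th}$ difference. Take $f=f_j$. This needs $2j^2+1$ rows and the new variable $w$. \qed

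\section{Optimality for Least Squares}
We reduce from augmented indexing, using geometrically decreasing scales as in \cite{CW09,KNW10}.

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Let $k=\lfloor1/100\epsilon^2\rfloor$ and $\ell=1+\lfloor\log_4(\epsilon/\eta)\rfloor$, so that $\eta\leq4\epsilon\,4^{-\ell}$. Encode $\ell k$ bits as vectors $\bv{z}^1,\dots,\bv{z}^\ell\in\{\pm1/\sqrt k\}^k$. To query entry $i$ of $\bv{z}^l$, given $\bv{z}^1,\dots,\bv{z}^{l-1}$, consider
\[
\bv{v}=(1,\,2^{-1}\bv{z}^1,\dots,2^{-\ell}\bv{z}^\ell),\qquad
\bv{w}=(1,\,2^{-1}\bv{z}^1,\dots,2^{-(l-1)}\bv{z}^{l-1},\,2^{-l}\bv{e}_i,\,\bv{0}).
\]
Both squared norms are at most $4/3$ and do not depend on the bits. We also have $\|\bv{v}-\bv{w}\|_2^2\leq\frac{13}34^{-l}$, and $\langle\bv{v},\bv{w}\rangle=h+4^{-l}\bv{z}^l_i$ for a known $h\geq1$. So the two possible values of
\[
\OPT(\bv{v},\bv{w})=\|\bv{w}\|_2^2-\langle\bv{v},\bv{w}\rangle^2/\|\bv{v}\|_2^2
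\]
are known, and differ by at least $3\cdot4^{-l}/\sqrt k$. The error allowed by \eqref{eq:mixed} is at most $\frac{13}3\epsilon4^{-l}+\frac43\eta<10\epsilon4^{-l}\leq4^{-l}/\sqrt k$. An estimate therefore reveals $\bv{z}^l_i$. The same calculation applies to $\OPT(\bv{w},\bv{v})$.

\emph{The sketch of $\bv{A}$.} Alice encodes $d\ell k$ bits in $d$ vectors of the form $\bv{v}$. She uses them as the columns of $\bv{A}$, on disjoint sets of rows. Bob places $\bv{w}$ on the rows of the relevant column, and zeros elsewhere. This solves augmented indexing, so $\Sk(\bv{A})$ has $\Omega(d\ell k)$ bits.

\emph{The sketch of $\bv{b}$.} Now let $\eta\leq(\epsilon/d)^2$, so that $\ell=\Omega(\log(1/\eta))$. Let Alice hold $\bv{b}=\bv{v}$, and let $\bv{w}$ be the only non-zero column of Bob's matrix. This gives a lower bound of $\Omega(\epsilon^{-2}\log(1/\eta))$.

For the remaining term, let $\ell'=1+\lfloor\log_{16}(0.4/\sqrt\eta)\rfloor=\Omega(\log(1/\eta))$. Alice encodes bits $z_{i,l}\in\{0,1\}$ by setting $\bv{b}_0=1$ and $\bv{b}_i=\sum_{l=0}^{\ell'-1}4^{-l}z_{i,l}$ for $i\in[d]$. Then $\|\bv{b}\|_2^2\leq3d$. To find $z_{i,l}$, Bob computes $w=\sum_{l'<l}4^{-l'}z_{i,l'}$. His matrix has the columns $\bv{e}_0+w\bv{e}_i$ and $\bv{e}_{i'}$ for $i'\in[d]\setminus\{i\}$. So $\OPT=(\bv{b}_i-w)^2/(1+w^2)$.

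After multiplying by $16^l(1+w^2)$, this value is at least $1$ if $z_{i,l}=1$, and at most $1/9$ otherwise. The additive error becomes at most $9\cdot16^l\eta d\leq0.9\cdot16^l\sqrt\eta\leq0.36$. Since $\epsilon\leq1/10$, comparing the scaled estimate with $1/2$ recovers the bit. Hence $\Sk(\bv{b})$ has $\Omega(d\log(1/\eta))$ bits.
\end{proof}

\end{document}
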